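# Extra Medians and the Linear Relaxation of the K-median Problem on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many medians must be added to K before an integer solution costs no more than the linear relaxation of the K-median problem. Every vertex has unit demand and may be a median, and the number must suffice for all positive edge lengths and all K. For every connected graph, we show that this number plus one is within an absolute constant factor of one plus the pathwidth plus the fewest vertices that meet all cycles of length at least four. If deleting t vertices leaves a forest of pathwidth p, then t + p extra medians suffice. For every t ≥ 0 and p ≥ 1, some such graph needs all of them. We also list the connected graphs that need no extra median.

Key words and phrases: K-median problem, linear relaxation, pathwidth, cycle transversals

## 1 Introduction

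Let $G=(V,E)$ be a finite, simple, connected graph with $n$ vertices and positive edge lengths. Write $w_{ij}$ for the distance from $i$ to $j$. For $S\subseteq V$, let $w(i,S)=\min_{j\in S}w_{ij}$ and $z(S)=\sum_i w(i,S)$, where $w(i,\emptyset)=\infty$. The K-median problem is to find $z^*(K)=\min\{z(S):|S|\le K\}$. Its linear relaxation is

$$
\begin{aligned}
(LP)\qquad z^{LP}(K)=\min\ &\sum_{i,j\in V}w_{ij}x_{ij}\\
\text{subject to}\quad &\sum_{j\in V}x_{ij}=1, && i\in V\\
&0\le x_{ij}\le x_{jj}, && i,j\in V\\
&\sum_{j\in V}x_{jj}\le K.
\end{aligned}
$$

For $K\le n$, requiring equality in the last constraint does not change the value.

On trees, $z^*(K)\le(2-2/(K+1))z^{LP}(K)$, and this is tight (Ward et al. [16], de Vries, Posner and Vohra [5]). It is also shown in [5] that paths and stars are the only trees on which the two values agree for all lengths and all $K$. Thus, the shape of a tree decides whether the relaxation can fail. We ask whether the shape of a graph also decides by how many medians it can fail.

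Define the *deficiency* $\sigma(G)$ to be the least integer $s\ge0$ such that

$$z^*(K+s)\le z^{LP}(K)\quad\text{for all positive edge lengths and all }K\in\{1,\dots,n\}.$$

Call a cycle *long* if it has at least four edges. A *transversal* is a set of vertices that meets every long cycle. Let $\tau(G)$ be the least size of a transversal, let $\mathrm{pw}(G)$ be the pathwidth, and let

$$\pi(G)=\min\{|X|+\mathrm{pw}(G-X): X\text{ is a transversal}\}.$$

Here the empty graph has pathwidth zero. Note that $\max\{\tau,\mathrm{pw}\}\le\pi\le\tau+\mathrm{pw}$. Our main result is that, for an absolute constant $c$ and every connected graph,

$$\sigma(G)\ \le\ \pi(G)\ \le\ c\,(\sigma(G)+1).$$

The constant that our proof gives is very large.

We know of no earlier study of $\sigma$ beyond the case $\sigma=0$. Baïou and Barahona [1] characterize the digraphs whose relaxed median polytope is integral. In their model, assignments follow single arcs and costs are arbitrary. Extra medians are a standard device in approximation algorithms (Li and Svensson [12], Gowda et al. [9], Buhai et al. [4]), where the aim is a constant cost ratio on all metrics. The closest quantitative result is by Mestre [13]. For partial covering with a totally balanced matrix, he proves an almost tight tradeoff between additive and multiplicative error, and shows that the additive gap is unbounded. His bounds concern the worst case over a class of matrices. Ours hold for each individual graph, including graphs whose balls do not form a balanced matrix.

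The upper bound on $\sigma$ is proved in Section 2. Section 3 develops certificates for lower bounds, and Section 4 applies them to cycles, cubic graphs and binary trees. In Section 5, we show that these three obstructions account for $\pi(G)$ in every graph. Section 6 gives graphs that attain the upper bound. In Section 7, the list of exact trees in [5] is extended to all connected graphs. Section 8 contains open questions.

## 2 An Upper Bound

In this section, we place medians on a transversal, replace the LP solution by two integer solutions, and splice these along a small separator. The reduction to two solutions is a known idea (see [16] and Jain and Vazirani [10]).

We use three published facts.

* In a tree with nonnegative edge lengths, the incidence matrix of balls against vertices is balanced (Tamir [15]).
* If $M$ is a balanced 0–1 matrix, then $\{v: Mv\ge1,\ 0\le v\le1\}$ is an integral polytope (Berge [2], Fulkerson et al. [8]).
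* The vertices of a graph of pathwidth $p$ can be ordered so that each initial segment has at most $p$ vertices with a neighbor outside the segment (Kinnersley [11]).

Fix the lengths, $K$, and a transversal $X$. Let $V_0=V\setminus X$, and let $\zeta(S)=z(S\cup X)$ for $S\subseteq V_0$. We assume that $K<|V_0|$, since otherwise $z^*(K+|X|)=0$.

**Lemma 1** *After all lengths are multiplied by a suitable positive number, there are sets $A,B\subseteq V_0$ and a number $C$ such that $|A|\le K<|B|$, $C-K\le z^{LP}(K)$, and*

$$\zeta(S)+|S|\ge C\quad\text{for all }S\subseteq V_0,\tag{1}$$

*with equality for $S=A$ and $S=B$.*

Proof. Let $x$ be optimal for (LP), and let $y_j=x_{jj}$. Consider the balls $U(i,r)=\{j:w_{ij}\le r\}$ with $i\in V_0$ and $0\le r<w(i,X)$. Each of them is also a ball of $G-X$. Every nontrivial block of $G-X$ is an edge or a triangle, and any metric on three points is realized by a star. Hence, each component of $G-X$ embeds isometrically in a tree. So the incidence matrix of these balls is balanced, and it remains balanced when an identity matrix is appended.

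Let $t_U=\max\{0,1-y(U)\}$. The vector $((y_j)_{j\in V_0},(t_U))$ is then a convex combination of 0–1 solutions of the system $y(U)+t_U\ge1$. This gives a random set $S\subseteq V_0$ with $\mathbb E|S|\le K$ and $\Pr(S\cap U=\emptyset)\le t_U$. For $i\in V_0$,

$$
\mathbb E\,w(i,S\cup X)=\int_0^{w(i,X)}\Pr(S\cap U(i,r)=\emptyset)\,dr\le\int_0^\infty\sum_{j:\,w_{ij}>r}x_{ij}\,dr=\sum_jw_{ij}x_{ij}.\tag{2}
$$

Let $\phi$ be the lower convex envelope of the points $(|S|,\zeta(S))$ with $\zeta(S)$ finite. It is positive except at its right endpoint, where $\phi(|V_0|)=0$. Hence, it is strictly decreasing. By convexity and (2), $\phi(K)\le\mathbb E\zeta(S)\le z^{LP}(K)$.

Scale the lengths so that $\phi(k)=C-k$ on $[K,K+1]$ for some $C$. The endpoints of the linear piece that contains this interval give $A$ and $B$. □

For $i\in V_0$, let $u_i=w(i,A\cup X)-w(i,B\cup X)$. Then $u(V_0)=|B|-|A|$. Applying (1) to $A\cup\{i\}$ shows that $w(i,A\cup X)\le1$. Hence, $u_i\le1$.

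**Lemma 2** *Let $L,Z\subseteq V_0$, where every edge between $L$ and $V_0\setminus L$ has an end in $Z$. Then there is a set $S\subseteq V_0$ with*

$$\zeta(S)\le\zeta(A)-u(L)\quad\text{and}\quad|S|\le|A|+u(L)+|Z|.$$

Proof. For $v\in Z$, let $m(v)$ be an element of $A\cup B\cup X$ nearest to $v$. Let $N=m(Z)\setminus X$, and define

$$S=(B\cap L)\cup(A\setminus L)\cup N,\qquad S'=(A\cap L)\cup(B\setminus L)\cup N.$$

Before $N$ is added, these sets have total size $|A|+|B|$, and their union is $A\cup B\supseteq N$. Thus, $|S|+|S'|\le|A|+|B|+|Z|$.

Let $i\in L$, and take a shortest path from $i$ to $B\cup X$, ending at $j$. If $j\in L\cup X$, then $j\in S\cup X$. Otherwise, the path avoids $X$ and leaves $L$, so it contains some $v\in Z$. Then $w_{i,m(v)}\le w_{iv}+w_{vj}=w_{ij}$. In both cases, $w(i,S\cup X)\le w(i,B\cup X)$.

In the same way, $w(i,S\cup X)\le w(i,A\cup X)$ for $i\in V_0\setminus L$. Hence, $\zeta(S)\le\zeta(A)-u(L)$. Exchanging $A$ and $B$ gives $\zeta(S')\le\zeta(B)+u(L)$. Now (1) implies that $|S'|\ge|B|-u(L)$, and the bound on $|S|$ follows. □

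**Theorem 1** *For every connected graph, $\sigma(G)\le\pi(G)$.*

Proof. Let $p=\mathrm{pw}(G-X)$, and order $V_0$ as in the third fact above. Let $L$ be the shortest initial segment with $|A|+u(L)\ge K$. It exists because $|A|+u(V_0)=|B|$. Since $|A|\le K$ and every $u_i\le1$, we have $|A|+u(L)<K+1$.

Lemma 2 applies with $|Z|\le p$. It gives a set $S$ with $|S|<K+p+1$ and

$$\zeta(S)\le C-|A|-u(L)\le C-K\le z^{LP}(K).$$

The solution $S\cup X$ has at most $K+p+|X|$ medians. □

**Remark** *The proof also works for arbitrary positive demands, when each $u_i$ is multiplied by the demand of $i$. The lower bounds below need only unit demands.*

## 3 Certificates for Lower Bounds

In this section, we show how an instance on a contracted subgraph of $G$ gives a lower bound on $\sigma(G)$.

A *network* is a graph, not necessarily connected, with positive edge lengths and positive integer demands $\delta_v$. In a network, the assignment cost of $v$ is multiplied by $\delta_v$. We say that $G$ *contains* the network if the network arises from a subgraph of $G$ by contracting disjoint connected sets, where $\delta_v$ is the number of vertices merged into $v$.

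A *fractional solution* $x$ satisfies the constraints of (LP) other than the last. Its cost is $z(x)$, and its *mass* is $\sum_jx_{jj}$.

**Lemma 3** *Suppose $G$ contains a network that has a fractional solution $x$ of mass $\kappa$. Then the network has a set $S$ with $z(S)\le z(x)$ and $|S|\le\lceil\kappa\rceil+\sigma(G)$.*

Proof. Let $V'$ be the vertex set of the subgraph. Give its edges inside the contracted sets a small length $\eta$, and give its other edges their network lengths. Give all remaining edges of $G$ length $z(x)+2$.

Place each fractional median of $x$ at one vertex of the corresponding set, and assign every vertex of the set $v$ as $x$ assigns $v$. Place an integral median at each vertex of $V\setminus V'$. This solves (LP) for $K=\lceil\kappa\rceil+|V\setminus V'|$ at cost at most $z(x)+O(\eta)$.

Hence, some set of at most $K+\sigma(G)$ medians costs at most $z(x)+O(\eta)$. For small $\eta$, this solution uses no edge of length $z(x)+2$. So it contains $V\setminus V'$, and its other medians project to a set $S$ of the required size with $z(S)\le z(x)+O(\eta)$. There are finitely many choices of $S$, so we may let $\eta\to0$. □

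The next definitions are the usual dual of the facility location relaxation. Choose a *radius* $r_v>0$ for each vertex of a network, and let

$$f_v(j)=\delta_v\max\{0,r_v-w_{vj}\},\qquad F(j)=\sum_vf_v(j),\qquad D=\sum_v\delta_vr_v.$$

We call $F(j)$ the *load* of $j$. The radii are always chosen so that every load is at most one. The *excess* of a set $S$ is $e(S)=z(S)+|S|-D$. If $j(v)$ is a median nearest to $v$, then

$$
e(S)=\sum_{j\in S}(1-F(j))+\sum_v\Big[\delta_v\max\{0,w(v,S)-r_v\}+\sum_{j\in S\setminus\{j(v)\}}f_v(j)\Big].\tag{3}
$$

Every term of (3) is nonnegative. We denote the bracket by $e_v(S)$.

A vector $y\ge0$ *fits* the radii if

$$\sum_{j:\,w_{vj}<r_v}y_j\ \le\ 1\ \le\sum_{j:\,w_{vj}\le r_v}y_j\quad\text{for all }v.$$

In this case, set $x_{vj}=y_j$ when $w_{vj}<r_v$, and assign the rest of $v$ at distance exactly $r_v$. The result is a fractional solution of mass $\kappa=\sum_jy_j$ with

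$$z(x)+\kappa-D=\sum_jy_j(1-F(j)).\tag{4}$$

Lemma 3 and (4) give the following certificate.

**Lemma 4** *Suppose $G$ contains a network whose loads are at most one. Let $y$ fit the radii, have mass $\kappa$, and vanish wherever the load is less than one. Then some set $S$ of finite cost satisfies*

$$0\le e(S)\le|S|-\kappa<\sigma(G)+1.$$

## 4 Cycles, Cubic Graphs and Binary Trees

In this section, we build networks in which a solution of small excess is nearly a proper 2-coloring of an auxiliary graph. Because demands in $G$ cannot be chosen, the construction must absorb paths with any sufficiently large number of vertices. Throughout Sections 4 and 5, the constants in $O(\cdot)$ are absolute.

A *cell* is a star with a *center* and $k\in\{2,3\}$ *ports*. The center has demand $m\in\{1,2\}$, and its ports have a common demand $q\in\{2,\dots,7\}$. A *cellular network* consists of disjoint cells and of two kinds of vertices with demand one. A *connector* is adjacent to exactly two ports, and a *tip* is adjacent to exactly one. Each port is adjacent to exactly one connector or tip, and there are no other edges.

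The *skeleton* $H$ is obtained by replacing each connector with an edge between its two ports. Given $S$, an edge of $H$ is *full* if both ends are in $S$, and *empty* if neither is. An edge that is full or empty is *bad*.

**Lemma 5** *There is an absolute constant $\epsilon\in(0,1/5]$ such that every cellular network has lengths and radii with the following properties.*

1. *Vertices of $H$ have load one, and connectors have load $11/20$.*
2. *If $y\ge0$ vanishes on connectors and $y_i+y_j=1$ for every edge $ij$ of $H$, then $y$ fits the radii.*
3. *For every $S$, the excess $e(S)$ is at least $\epsilon$ times the number of bad edges.*

Proof. Let $\gamma=1/20$. For each cell, define

$$R=\frac{1-\gamma}{q},\qquad g=\frac{1-mR}{kq-m},\qquad\lambda=R-g.$$

Since $m\le q$, we have $g>0$. Also, $(kq+m)R\ge\frac{15}{7}\cdot\frac{19}{20}>2$, which is equivalent to $g<R/2$. Therefore,

$$\gamma<R/2<\lambda<R<1/2.\tag{5}$$

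The edges of the cell have length $\lambda$. Edges at connectors have length $1/2$, and edges at tips have length $1-\gamma$. The radii are $\lambda$ for a center, $R$ for a port, $1/2+\gamma$ for a connector, and $1$ for a tip.

A center contributes only to its own load. By (5), the ball of radius $r_v$ about a port $v$ consists of $v$ and its center. The ball of a connector consists of itself and its two ports. The ball of a tip consists of itself and its port. In these three cases, no vertex lies on the boundary of the ball.

Hence, a center has load $m\lambda+kqg=mR+(kq-m)g=1$. A port has load $qR+\gamma=1$, a tip has load one, and a connector has load $1/2+\gamma$. This proves Property 1. Property 2 follows from the description of the balls and from the fact that the ports of a center lie on the boundary of its ball.

The edges of $H$ correspond one-to-one to the vertices $v$ that are not centers. The ball of $v$ consists of the two ends of its edge, together with $v$ if $v$ is a connector. If the edge is full, then $e_v(S)\ge\min\{qg,\gamma\}$. If it is empty, then either $v$ is a connector in $S$, which contributes $9/20$ to (3), or the ball of $v$ misses $S$. In the latter case, $e_v(S)$ is at least one of the positive numbers $2\lambda-R$, $1/2-R$ and $\lambda-\gamma$ for some cell. There are finitely many triples $(k,m,q)$, so Property 3 follows. □

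In a subdivision of a multigraph $J$, the path or cycle that replaces an edge of $J$ is called a *thread*. Multigraphs may have loops and need not be connected.

**Lemma 6** *(a) A cycle with at least six vertices contains a cellular network whose skeleton is an odd cycle.*

*(b) Let $J$ be a multigraph with degrees in $\{1,2,3\}$ and no two adjacent leaves. Suppose $G$ has a subgraph that is a subdivision of $J$ in which every thread has at least 18 edges. Then $G$ contains a cellular network whose skeleton is a subdivision of $J$, and the parity of each thread of the skeleton can be prescribed.*

Proof. Every integer in $[6,17]$ has the form $2q+m+1$. So a path with that many vertices can be contracted to a port, a center, a port, and one vertex of demand one, in this order. Call the result a *link*. Each link adds three edges to the skeleton.

Every integer $\ell\ge6$ is a sum of an odd number of integers in $[6,17]$: use an even number of sixes and one further term. If $\ell\ge12$, then it is also a sum of an even number of them. Dividing a cycle into an odd number of links proves (a).

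For (b), make each non-leaf vertex of $J$ a center with $m=1$ and $q=2$. Traverse a thread from a non-leaf end. Its first two inner vertices form a port, and the next is a connector. If the other end is not a leaf, reserve the last two inner vertices for a port there. At least twelve vertices remain, counting the other end if it is a leaf. Divide them into an odd or an even number of links, as required. A leaf of $J$ becomes a tip. □

Let $\nu=\nu(G)$ be the largest number of vertex-disjoint long cycles in $G$. Let $n_\ell$ be the largest order of a cubic multigraph that has a triangle-free subdivision in $G$ with at least $\ell$ edges in every thread. If there is none, let $n_\ell=0$.

**Lemma 7** $\nu=O(\sigma(G)+1)$.

Proof. Take $\nu$ disjoint long cycles. On each cycle with at least six vertices, use Lemma 6(a), and let $y=1/2$ on the skeleton. An odd cycle always has a bad edge, so this component has excess at least $\epsilon$.

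On a cycle with four or five vertices, use lengths $2/5$, radii $3/5$ and $y=1/3$. All loads equal one, and $y$ fits. The number of vertices is not divisible by three. So for any $S$, some closed neighborhood does not contain exactly one median, and the excess is at least $1/5$.

Excess is additive over components. Lemma 4 gives $\epsilon\nu<\sigma(G)+1$. □

**Lemma 8** $n_{32}=O(\sigma(G)+1)$.

Proof. Let $J$ attain $n_{32}>0$, and let $M=3n_{32}/2$ be its number of edges. A *cut vector* is a vector $(\chi_i+\chi_j\bmod2)_{ij\in E(J)}$ with $\chi\in\{0,1\}^{V(J)}$. There are at most $2^{2M/3}$ cut vectors. The binary entropy of $1/18$ is less than $1/3$, so a Hamming ball of radius $M/18$ has fewer than $2^{M/3}$ elements. Hence, some $\omega\in\{0,1\}^{E(J)}$ differs from every cut vector in more than $M/18$ places.

Apply Lemma 6(b) with the parities $\omega$, and let $y=1/2$ on the skeleton. Given $S$, let $\chi$ be its indicator on $V(J)$. If the thread of $ij$ has no bad edge, then $\chi_i+\chi_j\equiv\omega_{ij}\pmod2$. Thus, every $S$ has more than $M/18$ bad edges. Lemmas 4 and 5 give $\epsilon M/18<\sigma(G)+1$. □

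Let $T_h$ be the complete binary tree of height $h$, which has $2^{h+1}-1$ vertices. The next proof ends with an isoperimetric estimate for $T_h$ of a known type (see Bharadwaj and Chandran [3]). We include the argument.

**Lemma 9** *If $G$ has a subgraph that is a subdivision of $T_{18h}$, then $h=O(\sigma(G)+1)$.*

Proof. Assume that $h\ge1$, and let $s=\sigma(G)+1$. Using every eighteenth level, we find a subdivision of $T_h$ whose threads have at least 18 edges. Apply Lemma 6(b), making the threads at leaves odd and all other threads even. In the 2-coloring of the skeleton $H$, the leaves of $T_h$ lie in one class and its inner vertices in the other. Let $y=1/3$ on the first class and $y=2/3$ on the second.

Take $S$ from Lemma 4, and let $\chi$ be its indicator. By Lemma 5 and (3), there are $O(s)$ bad edges, and $S$ contains $O(s)$ connectors. Therefore,

$$\sum_{v\in V(H)}(\chi_v-y_v)=O(s),\qquad\sum_{v\in V(H)}\deg_H(v)(\chi_v-y_v)=O(s).$$

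The second sum is the number of full edges minus the number of empty edges. It follows that

$$\sum_{v\in V(H)}(2-\deg_H(v))(\chi_v-y_v)=O(s).\tag{6}$$

Let $Y$ consist of the leaves of $T_h$ that are in $S$ and the inner vertices of $T_h$ that are not in $S$. A non-root vertex of $T_h$ contributes $2/3$ to (6) if it is in $Y$, and $-1/3$ otherwise. All other vertices contribute zero. Hence, $|Y|=\lfloor2^{h+1}/3\rfloor+O(s)$.

If an edge of $T_h$ has exactly one end in $Y$, then its thread has a bad edge. So there are $O(s)$ such edges. The indicator of $Y$ is a signed sum of the indicators of the subtrees below these edges and, possibly, of the whole tree. Each of these trees has $2^j-1$ vertices for some $j$. Since $1=2^0$, the number $\lfloor2^{h+1}/3\rfloor$ is a signed sum of $O(s)$ powers of two.

For a nonnegative integer, count the pairs of consecutive binary digits that differ, allowing leading zeros. Adding or subtracting a power of two flips one block of consecutive digits, so it changes the count by at most two. Taking positive terms first keeps all partial sums nonnegative. The count is zero for $0$, and it is $h$ for $\lfloor2^{h+1}/3\rfloor=(1010\ldots)_2$. Thus, $h=O(s)$. □

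## 5 A Lower Bound for General Graphs

In this section, we bound $\pi(G)$ by the quantities of Section 4. Disjoint cycles alone do not suffice, because the Erdős–Pósa theorem [7] has an unavoidable logarithmic loss. Lemma 8 lets us avoid that loss. The next lemma adapts Simonovits's proof [14] of their theorem so that triangles are ignored.

**Lemma 10** $\tau(G)\le4n_1+9\nu$.

Proof. Let $X_0$ be the vertex set of a maximal family of disjoint 4-cycles. Then $|X_0|\le4\nu$. The graph $G_1=G-X_0$ has no 4-cycle, so no two of its triangles share an edge.

Let $W$ be a maximal triangle-free subgraph of $G_1$ with all degrees in $\{2,3\}$. It may be empty. It has at most $n_1$ vertices of degree three, and at most $\nu$ of its components are cycles. Let $X_1$ consist of the vertices of degree three, their neighbors in $W$, and two adjacent vertices of each cycle component. Then $|X_1|\le4n_1+2\nu$, and the components of $W-X_1$ are paths. Each vertex of $X_1$ has at most one $W$-neighbor outside $X_1$.

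An *ear* is a path of $G_1$ that joins two distinct vertices of degree two in $W$, and that has no edge and no other vertex in $W$. By maximality, every ear forms a triangle with a path of $W$ that has one or two edges.

Let $X_2$ be the set of vertices $v$ of degree two in $W$ such that some long cycle $C_v$ of $G_1$ meets $W$ only in $v$. If $C_v$ and $C_{v'}$ intersect for $v\ne v'$, then their union contains an ear from $v$ to $v'$ with at least two edges. So $v$ and $v'$ are adjacent in $W$. Some subset of at least a third of $X_2$ is independent in $W$. Hence, $|X_2|\le3\nu$.

Suppose that a long cycle $C$ avoids $X_0\cup X_1\cup X_2$. It meets $W$ by maximality, and it does so in at least two vertices by the choice of $X_2$. These vertices divide $C$ into segments, each of which is an ear or an edge of $W$. The ends of a segment are joined in $W$ by a path with at most two edges, and this path avoids $X_1$. So all ends lie on one path $Q$ of $W-X_1$. Say that a segment *spans* the edges of $Q$ between its ends.

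Since $Q$ is a path, some segment $P$ is an ear. Since $C$ is closed, each edge spanned by $P$ is spanned by a second segment. That segment is not an ear, because two triangles would then share an edge. So it is the edge itself. Thus, $C$ is the triangle formed by $P$, a contradiction. □

**Lemma 11** *For every $\ell\ge1$, $n_{2\ell}\ge n_\ell/46-3\nu$.*

Proof. Let $J$ attain $n_\ell$. Disjoint cycles of $J$, including loops and pairs of parallel edges, give disjoint long cycles of $G$. In particular, $J$ has at most $\nu$ loops.

A ball of radius four in $J$ has at most 46 vertices. So we can choose at least $n_\ell/46$ vertices at mutual distance at least five. Their balls of radius two are disjoint, and all but at most $\nu$ of these balls induce trees. In each such tree, match the three neighbors of the chosen vertex to vertices at distance two from it. Extend these edges to a maximal matching of $J$. At least $n_\ell/46-\nu$ vertices remain unmatched.

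Delete the matching and all loops. In the remaining graph, the vertices of degree three are pairwise nonadjacent. The number of edges minus the number of vertices is at least $(n_\ell/46-\nu)/2-\nu$. This difference does not decrease when we repeatedly delete vertices of degree at most one, and then delete all cycle components.

The result is a subdivision of a cubic multigraph, whose order is twice the difference. Each of its threads uses at least two edges of $J$, and hence at least $2\ell$ edges of $G$. □

**Lemma 12** *Let $X$ be a transversal. If $h\ge0$ and $\mathrm{pw}(G-X)\ge2h+2$, then $G$ has a subgraph that is a subdivision of $T_h$.*

Proof. Let $T$ be a depth-first search forest of $G-X$. Since $G-X$ has no long cycle, every edge outside $T$ joins a vertex to its grandparent. Take a path decomposition of $T$, and add to each bag the parents of its members. This is a path decomposition of $G-X$. So $\mathrm{pw}(G-X)\le2\,\mathrm{pw}(T)+1$, and some component of $T$ has pathwidth at least $h+1$.

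We show that a rooted tree of pathwidth at least $h+1$ has a subdivision of $T_h$ whose root is its highest vertex. This is clear for $h=0$. For $h\ge1$, Ellis, Sudborough and Turner [6] show that such a tree has a vertex $v$ whose deletion leaves three components of pathwidth at least $h$. Two of them lie below $v$. Apply induction to both, and join $v$ to the two roots by descending paths. □

**Theorem 2** *There is an absolute constant $c$ such that $\pi(G)\le c\,(\sigma(G)+1)$ for every connected graph $G$.*

Proof. Five applications of Lemma 11 give $n_1=O(n_{32}+\nu)$. By Lemmas 7, 8 and 10, there is a transversal $X$ with $|X|=O(\sigma(G)+1)$. By Lemmas 9 and 12, $\mathrm{pw}(G-X)=O(\sigma(G)+1)$. □

In particular, a class of trees has bounded deficiency if and only if it has bounded pathwidth.

## 6 Tightness of the Upper Bound

In this section, we show that each deleted vertex and each unit of pathwidth can cost a whole median, and that these costs can occur together.

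**Theorem 3** *For all integers $t\ge0$ and $p\ge1$, there is a connected graph $G$ with a set $X$ of $t$ vertices such that $G-X$ is a forest of pathwidth $p$ and $\sigma(G)=t+p$.*

Proof. Let $P=t+p+1$ and $\theta=1/P$. Fix an integer $q\ge2$ with $2t/q<\theta$. We construct a network with $t$ components called fans, and one tree component. Each component has a fractional solution $x$, of some mass $\kappa$. The *gap* of a set $S$ in that component is $z(S)+|S|-z(x)-\kappa$.

*The fans.* A fan consists of an apex and $2q$ copies of the path

$$c_0,\ a_1,\ b_1,\ c_1,\ a_2,\ b_2,\ \dots,\ a_{P-1},\ b_{P-1},\ c_{P-1}.$$

The apex is adjacent to every $c_i$. The vertices $a_i$ and $b_i$ have demand $q$, and the others have demand one. The edges $a_ib_i$ have length $1/(2q)$, and all other edges have length $1/q$.

Put mass $\theta$ at the apex, $1-i\theta$ at $a_i$, and $i\theta$ at $b_i$. Each pair $\{a_i,b_i\}$ serves itself and contributes $3/2$ to cost plus mass. The neighbors of each $c_i$ have total mass one, so $c_i$ contributes $1/q$. The apex is served by itself and one copy of $a_1$, and contributes at most $\theta+2/q$.

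In an integer solution, a pair contributes $3/2$ if it has exactly one median, and at least $2$ otherwise. Each $c_i$ contributes at least $1/q$, and at least $3/(2q)$ if none of its neighbors is a median. If the apex is a median, then it contributes one.

Suppose that the apex is not a median. In each path, either some pair does not have exactly one median, or one of the $P$ vertices $c_i$ has no median as a neighbor. So each of the $2q$ paths contributes at least $1/(2q)$ more than it does in the fractional solution. In both cases, the gap of the fan is at least $1-\theta-2/q$.

*The tree.* Let $d$ be a large integer such that $P$ divides $d+1$. From now on, asymptotic notation refers to $d\to\infty$ with $t$, $p$ and $q$ fixed. Let

$$\alpha=d^{-1/2},\qquad g=\frac{1-2\alpha}{d+1}.$$

Let $H$ be the complete $d$-ary tree with leaves on level $0$ and root on level $p$. Give the edges at leaves length $1-g$. Subdivide every other edge with a connector, and give both halves length $\alpha$. Attach an *anchor* of demand $d$ to the root by an edge of length $2\alpha$. All other demands are one.

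The radii are $2\alpha$ for inner vertices of $H$, $\alpha+g$ for connectors, $1$ for leaves, and $1/d$ for the anchor. For large $d$, a connector has load $3\alpha+g<1/2$, the root has load $1-g$, and all other loads equal one.

Let $y=1$ at the anchor and $y=0$ on the connectors. On the levels of $H$, let $y$ alternate between $\theta$ and $1-\theta$, with $\theta$ at the root. Then $y$ fits the radii. By (4), the gap of a set $S$ is $e(S)-\theta g$. As in Lemma 5, each full edge of $H$ contributes at least $g$ to (3), and each empty edge contributes at least $\alpha-g\ge\alpha/2$.

Modulo one, the mass on level $j$ is $(-d)^{p-j}\theta\equiv\theta$. The mass of each fan is also $\theta$ modulo one. Since $(p+1+t)\theta=1$, the whole network has integer mass.

*The graph.* To obtain $G$, attach $\delta_v-1$ pendant vertices to each vertex $v$, and join each apex to the root. Then $G$ is connected and contains the network. Let $X$ be the set of apexes.

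Deleting $X$ turns the fans into caterpillars, which have pathwidth one. In the tree, a vertex on level one with its leaves and any connector above it forms a star. Each further level raises the pathwidth by at most one, by placing the top vertex in every bag. The anchor and its pendant vertices need only bags of size two. So $\mathrm{pw}(G-X)\le p$. By Theorem 1, it remains to show that $\sigma(G)\ge t+p$ for large $d$.

Suppose that $\sigma(G)\le t+p-1$ for arbitrarily large $d$. Lemma 3 gives a set whose size exceeds the total mass by at most $t+p-1$, and by at least the sum of its gaps. Let $S$ be its part in the tree. The bound on the fans gives

$$e(S)\le p-1+t\theta+2t/q+o(1).\tag{7}$$

The gaps are bounded below and the fans have fixed size. So $|S|$ differs from the mass of the tree by $O(1)$. By (7), $S$ contains $O(1)$ connectors, and $H$ has $O(d)$ full edges and $O(\sqrt d)$ empty edges.

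Let $\xi_j$ be the number of medians on level $j$ minus the mass on that level. Then $\sum_j\xi_j=O(1)$, $|\xi_p|\le1$, and $\xi_j\equiv-\theta\pmod1$. For $1\le j\le p$, let

$$\beta_j=d\xi_j+\xi_{j-1}.$$

This is the number of full edges minus the number of empty edges between levels $j$ and $j-1$. Hence, $-O(\sqrt d)\le\beta_j\le O(d)$. The identity

$$\sum_{j=1}^p\beta_j=(d+1)\sum_{j=0}^p\xi_j-d\xi_0-\xi_p$$

shows that $\xi_0=O(1)$. By induction, every $\xi_j$ is $O(1)$, and $\xi_j=\beta_j/d+o(1)\ge-o(1)$ for $j\ge1$. The congruence now forces $\xi_j\ge1-\theta$ for $j\ge1$. Since $gd\to1$,

$$e(S)\ge g\sum_{j=1}^p\beta_j\ge p(1-\theta)-o(1)=p-1+t\theta+\theta-o(1).$$

This contradicts (7), because $2t/q<\theta$. □

## 7 When No Extra Median Is Needed

In this section, we find all connected graphs of deficiency zero.

The relaxation in [5] includes the constraints $x_{ij}\le x_{kj}$ for $k$ on the tree path from $i$ to $j$. They do not affect its value. To see this, assign each vertex to the nearest unit of median mass, breaking ties by one fixed order. A median that $k$ prefers to $j$ is also preferred to $j$ by $i$, so the constraints hold.

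**Theorem 4** *A connected graph has $\sigma(G)=0$ if and only if it is a path, a cycle or a star, or has at most four vertices.*

Proof. Consider the tree with edges $12$, $23$, $34$, $35$ of lengths $2,1,4,4$. This example is from [5]. It has $z^*(2)=8$, while mass $1/2$ at the vertices $2,3,4,5$ costs $15/2$. By Lemma 3, every graph with this tree as a subgraph has $\sigma\ge1$.

Suppose that $G$ has no such subgraph, that $n\ge5$, and that some vertex $v$ has degree at least three. Then no vertex is two steps from $v$, so $v$ is adjacent to all others. No two neighbors of $v$ can be adjacent, so $G$ is a star. This proves necessity.

Paths and stars are treated in [5]. For a cycle, we use standard systematic sampling. Take an optimal $x$ of mass $K$, and lay out arcs of lengths $x_{jj}$ in cyclic order on a circle of circumference $K$. Choose $K$ equally spaced points with a uniformly random shift, and select the vertices whose arcs are hit. A ball $U$ is a set of consecutive vertices, so it is missed with probability $\max\{0,1-\sum_{j\in U}x_{jj}\}$. As in (2), the expected cost is at most $z^{LP}(K)$.

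Finally, let $n\le4$. If $K=1$, then $x_{ij}=x_{jj}$ for all $i$ and $j$, so $x$ is an average of integer solutions. Otherwise, $n-K\le2$. The off-diagonal entries of $x$ sum to at least $n-K$, and $x_{ij}+x_{ji}\le x_{jj}+x_{ji}\le1$ for $i\ne j$. So $z^{LP}(K)$ is at least the sum of the $n-K$ smallest distances between unordered pairs.

An integer solution attains this sum. Omit one vertex of each of these pairs from the set of medians, keeping the common vertex if two pairs intersect. □

## 8 Some Open Questions

The best constant in Theorem 2 is unknown, and most of our loss occurs in Lemmas 5 and 11. Theorem 4 describes the graphs of deficiency zero by a single forbidden subgraph. We do not know the corresponding list for deficiency at most one, even for trees. It is also open whether the deficiency of a tree can be computed in polynomial time, as its pathwidth can. Finally, our lower bounds choose the edge lengths freely. How many extra medians does a given graph need when all edges have length one?

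## References

[1] M. Baïou and F. Barahona. 2011. On the linear relaxation of the p-median problem, *Discrete Optimization*, 8, 344–375.

[2] C. Berge. 1972. Balanced matrices, *Mathematical Programming*, 2, 19–31.

[3] B. V. S. Bharadwaj and L. S. Chandran. 2009. Bounds on isoperimetric values of trees, *Discrete Mathematics*, 309, 834–842.

[4] R.-D. Buhai, V. Cohen-Addad, H. Fleischmann, A. Gupta, A. Jubés Monforte, M. R. Pittu, M. Stouras, O. Svensson and L. Vogl. 2026. A better-than-2 approximation for k-median, Part I: The power of general bids, arXiv:2610.18144.

[5] S. de Vries, M. E. Posner and R. V. Vohra. 2007. Polyhedral properties of the K-median problem on a tree, *Mathematical Programming*, 110, 261–285.

[6] J. A. Ellis, I. H. Sudborough and J. S. Turner. 1994. The vertex separation and search number of a graph, *Information and Computation*, 113, 50–79.

[7] P. Erdős and L. Pósa. 1965. On independent circuits contained in a graph, *Canadian Journal of Mathematics*, 17, 347–352.

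[8] D. R. Fulkerson, A. J. Hoffman and R. Oppenheim. 1974. On balanced matrices, *Mathematical Programming Study*, 1, 120–132.

[9] K. N. Gowda, T. Pensyl, A. Srinivasan and K. Trinh. 2022. Improved bi-point rounding algorithms and a golden barrier for k-median, arXiv:2210.13395.

[10] K. Jain and V. V. Vazirani. 2001. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation, *Journal of the ACM*, 48, 274–296.

[11] N. G. Kinnersley. 1992. The vertex separation number of a graph equals its path-width, *Information Processing Letters*, 42, 345–350.

[12] S. Li and O. Svensson. 2016. Approximating k-median via pseudo-approximation, *SIAM Journal on Computing*, 45, 530–547.

[13] J. Mestre. 2008. Lagrangian relaxation and partial cover, *25th Symposium on Theoretical Aspects of Computer Science*, arXiv:0712.3936.

[14] M. Simonovits. 1967. A new proof and generalizations of a theorem of Erdős and Pósa on graphs without k+1 independent circuits, *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 191–206.

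[15] A. Tamir. 1983. A class of balanced matrices arising from location problems, *SIAM Journal on Algebraic and Discrete Methods*, 4, 363–370.

[16] J. Ward, R. T. Wong, P. Lemke and A. Oudjit. 1994. Properties of the tree K-median linear programming relaxation, manuscript, as reported in [5].
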